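# The Degree of a Misspecification Determines Its Detection Boundary in a Factor-Augmented Quantile Autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many series $N$ are needed to test a factor-augmented quantile autoregression from $T$ observations. We work with one lag, one bounded latent factor, independent standard normal idiosyncratic errors and $T^\kappa\le N\le T^2$ for some $\kappa>0$. The null processes are bounded and mixing, have linear conditional quantiles on a compact interval of levels, and have conditional distribution functions in a $C^r$ ball, $r\ge1$. Around a smooth location model in which the factor enters, an omitted polynomial of degree $k\ge2$ has detection boundary
$$T^{-1/2}+(N\log T)^{-kr/2}.$$
Root-$T$ power is therefore attainable if and only if $N\log T\gtrsim T^{1/(kr)}$. An omitted analytic term that is not a polynomial is always detectable at the root-$T$ rate. The lower bound covers every uniformly valid test, even with known loadings, and a single test based on principal components attains all these rates. For random-slope alternatives, the degree-two barrier persists when all quantiles are linear under the null and size is controlled only pointwise. For a null imposed on a finite grid of levels, $N\log T\gtrsim T^{1/r}$ is necessary.

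## 1 Introduction

The quantile autoregression (QAR) of Koenker and Xiao (2006) lets the past move different parts of a conditional distribution in different ways. Adding factors extracted from a large panel, as Ando and Tsay (2011) do for quantile regression, gives the factor-augmented model (FA-QAR). Phella (2020), building on Bierens (1982) and Escanciano and Velasco (2010), proposes a specification test for this model. The bound given there for the effect of factor estimation is $O_p(\sqrt T/\min\{\sqrt N,T\})$, which vanishes when $T/N\to0$. We ask how far any test could relax this requirement.

The literature on estimated factors gives conditions for particular procedures. Bai and Ng (2006) require $\sqrt T/N\to0$ in linear regressions, and Gonçalves and Perron (2014) describe the bias when this fails. Bai and Ng (2008) require $T^{5/8}/N\to0$ for smooth extremum estimators. Chen, Dolado and Gonzalo (2021) report the condition $T^{5/4}/N\to0$ for quantile regression on principal components, and Wei et al. (2025) give upper bounds for a high-dimensional version. To our knowledge, no lower bound is available for specification tests of such models.

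An estimated factor is also a mismeasured regressor. For conditional means, specification tests can retain root-$T$ local power even when the error variance is fixed (Song and Yuan, 2025). For quantiles, Chesher (2017) derives the leading effect of a small error variance. Hall and Lahiri (2008) and Dattner, Reiß and Trabs (2016) study the deconvolution of unconditional quantiles, and van Es and Gugushvili (2009) study density deconvolution with vanishing error variance. These results do not say which misspecifications of a quantile model remain detectable.

We make two contributions. The first is a construction in which a correctly specified FA-QAR and a smooth misspecified model generate asymptotically indistinguishable data. The simplest case is
$$y_t=\big(\rho+\sqrt\delta\cos(u_t/h)\big)y_{t-1}+\beta F_{t-1}+u_t .$$
If $y_{t-1}$ is bounded and $\sqrt\delta$ is small relative to $h$, the right side increases in $u_t$, so every conditional quantile is linear. The data, however, reveal $u_t$ only to within about $N^{-1/2}$. When $h$ is a small multiple of $(N\log T)^{-1/2}$, the phase $u_t/h$ cannot be told from an independent one. The process then looks like a random coefficient autoregression, whose quantiles bend by a multiple of $\delta y_{t-1}^2$. More elaborate oscillations of amplitude $b$ reproduce any omitted polynomial of degree $k$ at a size of order $b^k$.

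The second contribution is a test showing that this construction cannot be improved. Table 1 collects the results. Suppose the conditional density is only bounded and continuous ($r=1$). Then, in our setting, $T/N\to0$ can be relaxed to $N\gtrsim\sqrt T/\log T$ against quadratic departures, and no further. A cubic departure needs only $N\gtrsim T^{1/3}/\log T$.

**Table 1.** Panel size for root-$T$ power under Assumptions A–C.

| Levels restricted by the null | Departure | Condition | Status |
|---|---|---|---|
| Compact interval | Polynomial of degree $k\ge2$ | $N\log T\gtrsim T^{1/(kr)}$ | necessary and sufficient |
| Compact interval | Analytic, not a polynomial | $N\ge T^\kappa$, any $\kappa>0$ | sufficient |
| All of $(0,1)$ | Random slope, (4) with $s=0$ | $N\log T\gtrsim T^{1/(2r)}$ | necessary and sufficient |
| Finite grid | Any direction in (3) | $N\log T\gtrsim T^{1/r}$ | necessary |

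The proofs borrow several ideas. Hiding high frequencies under Gaussian noise is the standard device in deconvolution lower bounds (Carroll and Hall, 1988; Fan, 1991). There the hidden oscillation is itself the signal, whereas here it produces a visible, smooth nonlinearity. Producing a smooth effect from fast oscillations is the corrugation idea of Nash (1954), and moment matching is familiar from Lepski, Nemirovski and Spokoiny (1999). Our upper bound uses projected moments, as in Escanciano and Goh (2014), taken to higher order in the spirit of Mackey, Syrgkanis and Zadik (2018).

Section 2 gives the statistic, the assumptions and the detection boundary. Section 3 treats other versions of the null hypothesis, and Section 4 concludes. All proofs are in the Appendix.

## 2 The Framework

### 2.1 Test Statistic

We observe $y_0,\dots,y_T$ and the $N\times1$ vectors
$$X_t=\lambda F_t+e_t,\qquad t=0,\dots,T-1,\tag{1}$$
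where $F_t$ is a scalar latent factor. Put $x_t=(y_{t-1},F_{t-1})'$, $I_{t-1}=(1,x_t')'$ and $V_t=(y_t,x_t')'$. Unless stated otherwise, $\mathcal T=[\tau_-,\tau_+]$ with $0<\tau_-<\tau_+<1$. The hypothesis, called $H_{0,2}$ in Phella (2020), is that for some function $\theta$
$$P\big(y_t\le\theta(\tau)'I_{t-1}\mid I_{t-1}\big)=\tau\quad\text{for all }\tau\in\mathcal T,\ \text{a.s.}\tag{2}$$
The class $\mathcal H_r(L)$ of null processes is specified in Assumption B.

Let $n=\lfloor T/2\rfloor$ and let $\hat v$ be a unit leading eigenvector of $\sum_{t<n}X_tX_t'$. For $t\ge n$ set $\hat F_t=\hat v'X_t/\sqrt N$. Let $\hat V_t$ be $V_t$ with $\hat F_{t-1}$ in place of $F_{t-1}$. For $\xi\in\mathbb R^3$ and a law $P$ of $\{(y_t,F_t)\}$, define
$$\hat m(\xi)=\frac1{T-n}\sum_{t=n+1}^Te^{i\xi'\hat V_t},\qquad m_P(\xi)=e^{-\xi_3^2/(2N)}E_Pe^{i\xi'V_t}.$$
We reject for large values of the minimum distance statistic
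$$MD_T=\sqrt T\inf_{P\in\mathcal H_r(L)}\|\hat m-m_P\|_T,\qquad \|m\|_T^4=\int_{|\xi|\le\sqrt T}\frac{|m(\xi)|^4}{(1+|\xi|)^4}\,d\xi .$$
The statistic uses neither the loadings nor the alternative. It serves to establish attainable rates, and we make no claim about its computational cost.

### 2.2 Assumptions

Fix a real $r\ge1$. The norm $\|\cdot\|_{C^r}$ is the usual Hölder norm. For integer $r$ it is the largest supremum norm of the continuous derivatives of orders $0,\dots,r$.

**Assumption A: Panel.** The $e_t$ are i.i.d. standard normal vectors, independent of $\{(y_s,F_s)\}$. The loadings are non-random with $\lambda'\lambda=N$. For some $\kappa>0$, $T^\kappa\le N\le T^2$.

**Assumption B: Null class.** $\mathcal H_r(L)$ consists of the laws with the following properties.

1. $\{(y_t,F_t)\}$ is strictly stationary, $|y_t|,|F_t|\le L$ and $EF_t^2\ge1/L$. The strong mixing coefficient at lag $j$ is at most $Le^{-j/L}$.
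2. For almost every $x$, the function $y\mapsto P(y_t\le y\mid x_t=x)$ has $C^r$ norm at most $L$.
3. Restriction (2) holds for a measurable $\theta$. Almost surely, the conditional density at $\theta(\tau)'I_{t-1}$ is at least $1/L$ for all $\tau\in\mathcal T$.

**Assumption C: Baseline for the alternatives.** We have $|\rho|<1$ and $\beta\ne0$. The sequences $\{F_t\}$ and $\{u_t\}$ are i.i.d. and mutually independent. Their densities $g_F$ and $g$ are in $C^\infty(\mathbb R)$, positive on $(-1,1)$ and zero elsewhere.

Let $G$ be the distribution function of $u_t$, and put
$$u_\tau=G^{-1}(\tau),\qquad R=\frac{|\beta|+2}{1-|\rho|},\qquad\mathcal X=[-R,R]\times[-1,1].$$
Let $p$ be real analytic on $\mathbb R^2$ and not linear, with $p(0)=0$. For small $\delta\ge0$, let $P^p_\delta$ be the law of the stationary solution in $[-R,R]$ of
$$y_t=\rho y_{t-1}+\beta F_{t-1}+\delta\,p(y_{t-1},F_{t-1})+u_t .\tag{3}$$
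It exists and is unique by Lemma A.1.

Assumption A is very favourable to the econometrician. This strengthens the lower bounds, but it is a real restriction on the upper bound. Bounded regressors are natural here, because quantile lines with different slopes eventually cross. Assumption C describes only the alternatives, so the null class allows serially dependent factors.

All the null processes we construct are Markov, so (2) also holds conditionally on the entire past. With $\lambda=(1,\dots,1)'$ they satisfy Assumptions A–G of Phella (2020). We do not impose that paper's high-level expansion for the quantile regression estimator.

### 2.3 The detection boundary

Write $\mathrm{TV}_T(P,P')$ for the total variation distance between the laws of the observed data, and $\mathrm{rej}_T(P)$ for the rejection probability of a test. A sequence of tests has *asymptotic level* $\alpha$ if
$$\limsup_T\sup_{P\in\mathcal H_r(L)}\mathrm{rej}_T(P)\le\alpha .$$
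We start with the construction.

**Lemma 1:** Let Assumptions A and C hold and let $p$ be a polynomial of degree $k\ge2$. There are constants $c,C,L_0>0$ such that, for all large $T$ and all $0\le\delta\le c(N\log T)^{-kr/2}$, some $P^*\in\mathcal H_r(L_0)$ satisfies
$$\mathrm{TV}_T(P^*,P^p_\delta)\le C/T .$$

Define
$$\Delta_T(p)=\begin{cases}T^{-1/2}+(N\log T)^{-kr/2}&\text{if $p$ is a polynomial of degree }k\ge2,\\ T^{-1/2}&\text{if $p$ is not a polynomial.}\end{cases}$$

**Theorem 1:** Let Assumptions A–C hold, fix $p$, and let $L$ be sufficiently large. If $\delta_T/\Delta_T(p)\to0$, then every sequence of tests with asymptotic level $\alpha$ satisfies $\limsup_T\mathrm{rej}_T(P^p_{\delta_T})\le\alpha$. The tests may use $\lambda$, $g_F$ and full knowledge of the alternative.

**Theorem 2:** Let Assumptions A–C hold. For each $\alpha\in(0,1)$ there is $z=z(\alpha,L)$ such that the test rejecting when $MD_T>z$ has asymptotic level $\alpha$, uniformly in $\lambda$. For every $p$ as in (3), it satisfies $\mathrm{rej}_T(P^p_{\delta_T})\to1$ whenever $\delta_T\to0$ and $\delta_T/\Delta_T(p)\to\infty$.

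Say that a test has *root-$T$ power* if its power tends to one whenever $\delta_T\to0$ and $\sqrt T\delta_T\to\infty$. If the factor is observed, the proof of Theorem 2 with $\hat F=F$ and $N=\infty$ gives root-$T$ power for every $p$. The second term of $\Delta_T(p)$ is thus the cost of not observing the factor.

**Corollary 1:** Under the conditions of Theorem 1, let $p$ be a polynomial of degree $k\ge2$. A test of asymptotic level $\alpha\in(0,1)$ with root-$T$ power against (3) exists if and only if $T^{1/(kr)}=O(N\log T)$.

The role of the degree can be seen from Taylor's formula. The data determine the curve $\theta(\cdot)$ up to oscillations of amplitude $b\asymp(N\log T)^{-r/2}$. These move each conditional quantile linearly in $x_t$. Their effect of order $b^j$ on a smooth conditional moment is therefore a polynomial of degree at most $j$ in $x_t$, and degree $k$ is first reached at order $b^k$.

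## 3 Other Versions of the Null Hypothesis

### 3.1 All quantile levels and pointwise size

The process in Lemma 1 changes with $T$, and its quantiles need not be linear outside $\mathcal T$. We now show that a barrier remains when both features are removed.

Let $\mathcal S$ be the open ball $\|s\|_{C^r}<1/(4R)$ in the closure of $C^\infty[-1,1]$ under the $C^r$ norm. Let $\Phi_t$ be i.i.d. uniform on $[0,2\pi]$, independent of $\{F_t\}$ and $\{u_t\}$. For $s\in\mathcal S$ and small $\delta\ge0$, let $Q_{s,\delta}$ be the stationary law of
$$y_t=\big(\rho+s(u_t)+\sqrt\delta\cos\Phi_t\big)y_{t-1}+\beta F_{t-1}+u_t .\tag{4}$$
Each $Q_{s,0}$ has linear conditional quantiles at every $\tau\in(0,1)$. All these laws belong to $\mathcal H_r(L)$ once $L$ is large.

For smooth $s$, let $q$ be the conditional density of $y_t$ under $Q_{s,0}$. The random slope moves the $\tau$-quantile by $-\tfrac14\delta y_{t-1}^2\,\partial_y\log q+O(\delta^2)$, with the derivative evaluated at that quantile. At $y_{t-1}=0$ this derivative equals $g'(u_\tau)/g(u_\tau)$. So (4) has a nonlinearity of order $\delta$ at every level where $g'(u_\tau)\ne0$.

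**Theorem 3:** Let Assumptions A–C hold. In (i) and (ii), let $\delta_T=o((N\log T)^{-r})$.

(i) For every $C^\infty$ function $s\in\mathcal S$ there are $s_T\to s$ in $\mathcal S$ with $\mathrm{TV}_T(Q_{s_T,0},Q_{s,\delta_T})\to0$.

(ii) Let $\mathcal U\subset\mathcal S$ be non-empty and open. Suppose a sequence of tests has $\limsup_T\mathrm{rej}_T(Q_{s,\delta_T})\ge\pi_0$ for every $C^\infty$ function $s\in\mathcal U$. Then $\limsup_T\mathrm{rej}_T(Q_{s,0})\ge\pi_0$ for all $s$ in a residual, and hence dense, subset of $\mathcal U$.

(iii) Suppose $g$ is not constant on $G^{-1}(\mathcal T)$. The test of Theorem 2 has $\mathrm{rej}_T(Q_{0,\delta_T})\to1$ whenever $\delta_T\to0$ and $\delta_T/\{T^{-1/2}+(N\log T)^{-r}\}\to\infty$.

Suppose that $N\log T=o(T^{1/(2r)})$. By (ii), a test with root-$T$ power against (4) for every smooth $s$ rejects some fixed, correctly specified model with probability tending to one along a subsequence. This is so however its critical values are obtained. The condition on $g$ in (iii) always holds when $\mathcal T$ is wide enough.

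### 3.2 A finite grid of levels

In practice, specification tests are computed on a fixed grid of levels. If the null restricts only those levels, the degree no longer helps.

**Theorem 4:** Let Assumptions A and C hold, let $\mathcal T\subset(0,1)$ be finite in Assumption B, and let $p$ be any function as in (3). Then the conclusion of Lemma 1 holds for $0\le\delta\le c(N\log T)^{-r/2}$. Hence, for large $L$, a test of asymptotic level $\alpha<1$ can have root-$T$ power against (3) only if $T^{1/r}=O(N\log T)$.

For $r=1$ this requires $N\gtrsim T/\log T$. Under the grid null, therefore, no uniformly valid test with root-$T$ power can weaken the condition $T/N\to0$ by more than a logarithmic factor. We do not prove a matching upper bound for this case.

## 4 Conclusion

In a one-factor model with Gaussian idiosyncratic errors, we have found the exact order of the smallest detectable misspecification in every analytic additive direction around a smooth location model. It depends on the direction only through its polynomial degree, and quadratic terms are the hardest to detect. The obstruction is that correctly specified models with oscillating coefficients generate essentially the same data as misspecified ones, so bias correction and resampling cannot remove it. The lower bounds extend to any larger class of panels and null processes. Whether they are attained under unknown dependence in the idiosyncratic errors is not settled here.

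## 5 Appendix A

### 5.1 Auxiliary Lemmas

Constants $c,C$ do not depend on $T,N,\lambda,\delta$ or the amplitude $b$ below. A family of functions is *uniformly smooth* if each partial derivative, including that of order zero, is bounded by such a constant. "Periodic" means $2\pi$-periodic, and $\langle\cdot\rangle$ is the average over a period. The variable $\Phi$ is uniform on $[0,2\pi]$ and independent of $u\sim g$. Throughout, $T$ is large and
$$h=\frac{|\beta|}{12\sqrt{N\log T}}\le T^{-\kappa/2}.$$

Call a conditional distribution function $H(\varepsilon|x)$, $x\in\mathcal X$, *admissible* if it has a jointly continuous density $q(\varepsilon|x)$ that vanishes for $|\varepsilon|\ge2$ and satisfies
$$q(\varepsilon|x)\ge g_*:=\tfrac12\min_{|u|\le7/8}g(u)\qquad\text{for }|\varepsilon|\le\tfrac12 .$$
It defines a Markov process with $|y_t|\le R$ through
$$y_t=\rho y_{t-1}+\beta F_{t-1}+\varepsilon_t,\qquad\varepsilon_t\mid\text{past}\sim H(\cdot|x_t),$$
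where $F_t\sim g_F$ is independent of $y_t$ and the past. For small $\delta$, models (3) and (4) are of this form.

Let $\tilde F_t=\lambda'X_t/N$ and let $\varphi_N$ be the centred normal density with variance $1/N$. The density of $(y_t,\tilde F_{t-1})$ given $y_{t-1}=y$ is
$$\ell_H(y^+,v\mid y)=\int g_F(f)\,q(y^+-\rho y-\beta f\mid y,f)\,\varphi_N(v-f)\,df .\tag{5}$$

**Lemma A.1:** (a) An admissible $H$ has a unique stationary law $P_H$. It satisfies Assumption B1, and $x_t$ has density at least $c$ on $[-\frac18,\frac18]^2$, with constants independent of $H$.

(b) For admissible $H_1,H_2$, put $\epsilon=\sup_y\|\ell_{H_1}(\cdot|y)-\ell_{H_2}(\cdot|y)\|_1$. The stationary laws of $y_0$ are within $C\epsilon$ in total variation, and $\mathrm{TV}_T(P_{H_1},P_{H_2})\le CT\epsilon$.

**Proof.** The transition density of $y_t$ is at least $g_*P(|\beta F_t|\le\frac14)>0$ when $|y^+-\rho y|\le\frac14$. Choose $j$ with $|\rho|^jR\le\frac1{16}$. With probability bounded below, $j$ successive steps satisfy $|y^+-\rho y|\le(1-|\rho|)/16$, after which $|y|\le\frac18$. Hence the $(j+1)$-step density is at least $c$ on $[-\frac18,\frac18]$ from every starting point.

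This is Doeblin's condition, so the $(j+1)$-step kernel contracts total variation by a factor $1-c'$. Existence, uniqueness, geometric mixing and the density bound follow.

The stationary marginals $\nu_1,\nu_2$ satisfy $\|\nu_1-\nu_2\|_1\le(1-c')\|\nu_1-\nu_2\|_1+(j+1)\epsilon$, which gives the first claim in (b). The part of $X_t$ orthogonal to $\lambda$ is independent noise with the same law under both processes. The remaining data are $y_0$ and the pairs $(y_t,\tilde F_{t-1})$, which form a Markov chain with transition density (5). Replacing the initial law and then one transition at a time gives the second claim. ∎

The next lemma shows that oscillations at wavelength $h$ cannot be seen in the data.

**Lemma A.2:** Let $H_1,H_2$ be admissible, with
$$H_1(\varepsilon|x)-H_2(\varepsilon|x)=A\big(\varepsilon,x,S(\varepsilon,x_1)/h\big)+\mathcal E(\varepsilon,x).$$
Suppose that:

- $A$ is uniformly smooth, vanishes for $|\varepsilon|\ge2$, and is periodic with mean zero in its last argument;
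- $\partial_\varepsilon S$ is uniformly smooth and at least $\frac12$;
- $|\partial_\varepsilon\mathcal E|\le CT^{-2}$.

Then $\mathrm{TV}_T(P_{H_1},P_{H_2})\le C/T$.

**Proof.** By Lemma A.1 it suffices to show $\epsilon\le CT^{-2}$. The term $\mathcal E$ vanishes for $|\varepsilon|\ge2$, so it contributes $O(T^{-2})$.

The $\varepsilon$-derivative of the first term is $h^{-1}(h\,\partial_\varepsilon A+\partial_\varepsilon S\,\partial_\phi A)$, evaluated at $\phi=S/h$. The bracket is uniformly smooth and has mean zero in $\phi$. Fix $y,y^+$ and expand it in a Fourier series. Its contribution to the difference of the densities (5) is $(D*\varphi_N)(v)$, where
$$D(f)=h^{-1}\sum_{j\ne0}D_j(f)e^{ij\tilde S(f)/h},\qquad\tilde S(f)=S(y^+-\rho y-\beta f,\,y).$$
Each $D_j$ contains the factor $g_F$, so it is smooth and supported in $[-1,1]$. Moreover $\|D_j\|_{C^M}\le C_Mj^{-2}$ for every $M$, and $|\tilde S'|\ge|\beta|/2$.

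The Fourier transform satisfies $|\hat D(\omega)|\le\|D\|_1\le C/h$ for all $\omega$. Put $\Omega=|\beta|/(4h)=3\sqrt{N\log T}$. For $|\omega|\le\Omega$, the phase of the $j$-th term of $\hat D(\omega)$ is
$$(j/h)\{\tilde S(f)-\omega hf/j\}.$$
The function in braces has bounded derivatives, and its first derivative is at least $|\beta|/4$ in modulus. Repeated integration by parts therefore gives $|\hat D(\omega)|\le C_Mh^M$ for $|\omega|\le\Omega$ and every $M$. Taking $M$ large,
$$\|D*\varphi_N\|_\infty\le\int|\hat D(\omega)|e^{-\omega^2/(2N)}d\omega\le C_Mh^{M-1}+\frac{CN}{h\Omega}e^{-\Omega^2/(2N)}\le C_Mh^{M-1}+CNT^{-9/2}\le CT^{-2}.$$
Also $\int_{|v|>2}|D*\varphi_N|\le Ch^{-1}e^{-N/2}\le CT^{-2}$. Integrating over $v$ and over $|y^+|\le R$ completes the proof. ∎

We next compare a fast phase with an independent one.

**Lemma A.3:** Let $\Gamma(u,x,\phi)$ be real-valued and uniformly smooth on $\mathbb R\times\mathcal X\times\mathbb R$, and periodic in $\phi$. There is $c_0\in(0,1]$, depending only on the bounds for its first derivatives, such that the following holds for $0\le b\le c_0h$.

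The map $u\mapsto u+b\Gamma(u,x,u/h)$ has derivative in $[\frac12,\frac32]$. The distribution functions $H^\circ(\cdot|x)$ of $u+b\Gamma(u,x,u/h)$ and $\bar H(\cdot|x)$ of $u+b\Gamma(u,x,\Phi)$ satisfy
$$\bar H(\varepsilon|x)=G(\varepsilon)+b\bar A(\varepsilon,x),\qquad H^\circ(\varepsilon|x)=\bar H(\varepsilon|x)+bA(\varepsilon,x,\varepsilon/h).$$
Here $\bar A$ and $A$ are uniformly smooth and vanish for $|\varepsilon|\ge1+Cb$, and $A$ is periodic with mean zero in its last argument.

**Proof.** Choose $c_0$ with $c_0(\sup|\partial_u\Gamma|+\sup|\partial_\phi\Gamma|)\le\frac12$. This gives the derivative bound, also after any shift of the phase. The equation
$$z=\Gamma\big(\varepsilon-bz,\ x,\ \phi-(b/h)z\big)$$
is a fixed-point problem with contraction constant $\frac12$. Its unique solution $z(\varepsilon,x,\phi)$ is periodic in $\phi$, and it is uniformly smooth by implicit differentiation.

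For each $a$, the solution of $u+b\Gamma(u,x,u/h+a)=\varepsilon$ is $u=\varepsilon-bz(\varepsilon,x,\varepsilon/h+a)$. So $u+b\Gamma(u,x,u/h+a)$ has distribution function
$$G(\varepsilon-bz)=G(\varepsilon)+bA_1(\varepsilon,x,\varepsilon/h+a),\qquad A_1=-z\int_0^1g(\varepsilon-tbz)\,dt .$$
Setting $a=0$ gives $H^\circ$, and averaging over $a$ gives $\bar H$. Take $\bar A=\langle A_1\rangle$ and $A=A_1-\bar A$. ∎

The last lemma reproduces a polynomial shift by random slopes, to any order of accuracy.

**Lemma A.4:** Let $p$ be a polynomial of degree $k$ with $p(0)=0$. Let $J\subset(-1,1)$ be a compact interval and $M$ a positive multiple of $k$. There is $c_1\in(0,1]$ with the following property. For small $b>0$ and $0\le\delta\le c_1b^k$, there is a uniformly smooth $\Gamma_0(u,\phi)\in\mathbb R^2$, periodic in $\phi$, such that the distribution function $\bar H$ of $u+b\Gamma_0(u,\Phi)'x$ satisfies
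$$\sup_{x\in\mathcal X}\big\|\bar H(\cdot|x)-G(\cdot-\delta p(x))\big\|_{C^1(J)}\le Cb^{M+1}.$$

**Proof.** Take compact intervals $J_1,J_2\subset(-1,1)$ with $J\subset\operatorname{int}J_1$ and $J_1\subset\operatorname{int}J_2$. Below, $\mu\in\mathbb N_0^2$ is a multi-index, and sums over $\mu$ run over $1\le|\mu|\le M$.

*The target.* Since $p(0)=0$, we can write
$$\sum_{j=1}^{M/k}\frac{(-\delta p(x))^j}{j!}G^{(j)}(\varepsilon)=\sum_\mu B_\mu(\varepsilon)x^\mu .$$
By Taylor's formula, in $C^1(J)$,
$$G(\varepsilon-\delta p(x))=G(\varepsilon)+\sum_\mu B_\mu(\varepsilon)x^\mu+O(b^{M+1}).\tag{6}$$
The monomial $x^\mu$ occurs in $p^j$ only if $jk\ge|\mu|$, in which case $\delta^j\le c_1b^{|\mu|}$. Define $a_\mu$ by repeated integration from zero of
$$a_\mu^{(|\mu|-1)}=\mu!\,(-b)^{-|\mu|}B_\mu .$$
Then $a_\mu$ and each of its derivatives are $O(c_1)$ on $J_2$.

*The slopes.* Fix a smooth, odd, periodic curve $\gamma:\mathbb R\to\mathbb R^2$ that vanishes near zero and visits every point of $\{0,\dots,M\}^2$. No non-zero polynomial of degree at most $M$ vanishes on this grid. So the functions $\gamma^\mu$, $0\le|\mu|\le M$, are linearly independent. Their span contains a dual basis $\gamma^*_\mu$, with $\langle\gamma^*_\mu\gamma^{\mu'}\rangle=1\{\mu=\mu'\}$.

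Let $\zeta\ge0$ be smooth and periodic, with $\langle\zeta\rangle=1$ and support in $\{\gamma=0\}$. With $a_0=\min_{J_2}g$, define for $u\in J_2$
$$\varrho(u,\vartheta)=a_0+\big(g(u)-a_0\big)\zeta(\vartheta)+\sum_\mu a_\mu(u)\gamma^*_\mu(\vartheta).$$
Choose $c_1$ so small that $\varrho\ge a_0/2$. We have $\langle\varrho(u,\cdot)\rangle=g(u)$ and
$$\langle\gamma^\mu\varrho(u,\cdot)\rangle=a_0\langle\gamma^\mu\rangle+a_\mu(u),\qquad1\le|\mu|\le M.\tag{7}$$

Let $\sigma(u,\cdot)$ be the inverse of $\vartheta\mapsto\int_0^\vartheta\varrho(u,t)\,dt/g(u)$. Then $\sigma(u,\phi+2\pi)=\sigma(u,\phi)+2\pi$, and $\sigma(u,\Phi)$ has density $\varrho(u,\cdot)/(2\pi g(u))$ on $[0,2\pi]$. Put
$$\Gamma_0(u,\phi)=\chi_1(u)\,\gamma(\sigma(u,\phi)),$$
where $\chi_1$ is smooth, equals one on $J_1$ and is supported in $\operatorname{int}J_2$. Since $\varrho$ is uniformly smooth and bounded below, $\Gamma_0$ is uniformly smooth.

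*The comparison.* For $\varepsilon\in J$ and small $b$, the events $\{u+b\Gamma_0'x\le\varepsilon\}$ and $\{u\le\varepsilon\}$ differ only when $u\in J_1$. Hence, in $C^1(J)$,
$$\bar H(\varepsilon|x)-G(\varepsilon)=\Big\langle\int_\varepsilon^{\varepsilon-b\,x\cdot\gamma}\varrho(u,\cdot)\,du\Big\rangle=\sum_\mu\frac{(-b)^{|\mu|}x^\mu}{\mu!}\,\partial_\varepsilon^{|\mu|-1}\langle\gamma^\mu\varrho(\varepsilon,\cdot)\rangle+O(b^{M+1}).$$
The constant $a_0\langle\gamma^\mu\rangle$ in (7) is zero when $|\mu|=1$, because $\gamma$ is odd. It is removed by differentiation when $|\mu|\ge2$. The sum therefore equals $\sum_\mu B_\mu(\varepsilon)x^\mu$, and (6) gives the claim. ∎

### 5.2 Proofs of the Main Results

Write $G_\delta(\varepsilon|x)=G(\varepsilon-\delta p(x))$, so that $P^p_\delta=P_{G_\delta}$. If $A$ is uniformly smooth, then $\varepsilon\mapsto A(\varepsilon,x,\varepsilon/h)$ has $C^r$ norm at most $Ch^{-r}$. For non-integer $r$ this follows by interpolation.

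**Proof of Lemma 1.** Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on a neighbourhood of $G^{-1}(\mathcal T)$, and supported in a compact interval $J\subset(-1,1)$. Apply Lemma A.4 with $M\ge4/\kappa$.

The derivative bounds for $\Gamma(u,x,\phi)=\Gamma_0(u,\phi)'x$ do not depend on $b$ or $\delta$. We may therefore take $c_0$ from Lemma A.3 and set $b=c_0h^r$. The condition $\delta\le c_1b^k$ then reads $\delta\le c(N\log T)^{-kr/2}$. With $H^\circ$ as in Lemma A.3, define
$$H=\chi H^\circ+(1-\chi)G_\delta,\qquad P^*=P_H .$$

Outside $J$ we have $H=G_\delta$. On $J$, since $H^\circ-G_\delta=O(b)$,
$$\partial_\varepsilon H=\chi\,\partial_\varepsilon H^\circ+(1-\chi)\,\partial_\varepsilon G_\delta+\chi'(H^\circ-G_\delta)\ge\tfrac23g(\varepsilon)-Cb\ge\tfrac12g(\varepsilon).$$
So $H$ is an admissible distribution function, and Assumption B1 follows from Lemma A.1. Lemma A.3 gives $\|H(\cdot|x)\|_{C^r}\le C+Cbh^{-r}\le C$, which is Assumption B2.

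For $\tau\in\mathcal T$, the $\tau$-quantile of $H^\circ(\cdot|x)$ is $u_\tau+b\Gamma_0(u_\tau,u_\tau/h)'x$. This point lies where $\chi=1$, so it is also the $\tau$-quantile of $H(\cdot|x)$. Thus Assumption B3 holds, with intercept $u_\tau$ and slope vector $(\rho,\beta)'+b\Gamma_0(u_\tau,u_\tau/h)$.

Finally,
$$H-G_\delta=b\chi(\varepsilon)A(\varepsilon,x,\varepsilon/h)+\chi(\varepsilon)(\bar H-G_\delta).$$
By Lemma A.4 the last term has derivative $O(b^{M+1})=O(T^{-2})$. Lemma A.2 with $S=\varepsilon$ completes the proof. ∎

**Proof of Theorem 1.** It suffices to find null laws whose $\mathrm{TV}_T$ distance from $P^p_{\delta_T}$ tends to zero. For polynomial $p$, Lemma 1 provides them along those $T$ with $(N\log T)^{-kr/2}\ge T^{-1/2}$.

In all remaining cases $\delta_T=o(T^{-1/2})$, and we use the null law $P^p_0$. Since $g\ge0$, we have $(g')^2\le2g\sup|g''|$, so $\sqrt g$ is Lipschitz. The Hellinger affinity of $g$ and $g(\cdot-\delta p(x))$ is therefore at least $1-C\delta^2$. By Lemma A.1(b), the affinity of the two initial laws is at least $1-C\delta$. Even with the factors revealed, the affinity of the two samples is thus at least $(1-C\delta_T)(1-C\delta_T^2)^T\to1$. ∎

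**Proof of Theorem 2.** *Step 1: sampling error.* We show that, uniformly over $\lambda$ and over laws $P$ satisfying Assumption B1,
$$\|\hat m-m_P\|_T=O_p(T^{-1/2})\quad\text{under }P.\tag{8}$$
The null class is invariant under $F\mapsto-F$, so $MD_T$ does not depend on the sign of $\hat v$. In (8) we choose the sign so that $\hat c=\hat v'\lambda/\sqrt N\ge0$.

Write $n^{-1}\sum_{t<n}X_tX_t'=\mathrm{Id}+\hat s\lambda\lambda'+\Xi$, where $\hat s=n^{-1}\sum_{t<n}F_t^2$ and
$$\Xi=\frac1n\sum_{t<n}\big\{F_t(\lambda e_t'+e_t\lambda')+e_te_t'-\mathrm{Id}\big\}.$$
The summands are centred and uncorrelated, so $E\|\Xi\|_F^2\le CN^2/T$. By mixing and Chebyshev's inequality, $\hat s\ge1/(2L)$ with probability $1-O(1/T)$.

The Davis–Kahan inequality bounds the sine of the angle between leading eigenvectors by twice the operator norm of the perturbation, divided by the unperturbed eigengap (Yu, Wang and Samworth, 2015). Hence
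$$1-\hat c\le1-\hat c^2\le\frac{4\|\Xi\|_F^2}{(\hat sN)^2}=O_p(1/T).$$

For $t\ge n$ we have $\hat F_t=\hat cF_t+N^{-1/2}Z_t$. The $Z_t=\hat v'e_t$ are i.i.d. standard normal and independent of $\{(y_s,F_s)\}$. Replacing $\hat c$ by one changes $\hat m$ by $O_p(T^{-1/2})$, uniformly on $|\xi|\le\sqrt T$. After this replacement, $\hat m(\xi)$ is an average of bounded, stationary, geometrically mixing variables with mean $m_P(\xi)$.

For a bounded, centred, stationary sequence whose strong mixing coefficients satisfy $\sum_jj\alpha_j<\infty$, a sum of $n$ terms has fourth moment at most $Cn^2$. Here $C$ depends only on the bound and the mixing coefficients (Yokoyama, 1980). Since $(1+|\xi|)^{-4}$ is integrable on $\mathbb R^3$, (8) follows, and with it the claim about the level.

The alternatives also satisfy (8), by Lemma A.1. For the power claim it is therefore enough to prove the following. Let $P'=P^p_\delta$ with $\delta=\delta_T\to0$, and suppose that along a subsequence some $P=P_T\in\mathcal H_r(L)$ satisfies
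$$\|m_P-m_{P'}\|_T\le C_0T^{-1/2}.\tag{9}$$
Then $\delta\le C\Delta_T(p)$ along that subsequence. Constants may now depend on $C_0$.

*Step 2: consequences for the latent laws.* Put $\varepsilon=y_t-\rho y_{t-1}-\beta F_{t-1}$ and $x=x_t$. Under both laws, $(\varepsilon,x)$ lies in a fixed cube $[-L_1,L_1]^3$. Smooth test functions are multiplied by fixed cut-offs without further mention. For a function $W$ of $V_t$, Fourier inversion and Hölder's inequality give, for any measurable $B\subset\{|\xi|\le\sqrt T\}$,
$$|E_PW-E_{P'}W|\le CT^{-1/2}\sup_{\xi\in B}e^{\xi_3^2/(2N)}\Big(\int\big\{|\hat W(\xi)|(1+|\xi|)\big\}^{4/3}d\xi\Big)^{3/4}+C\int_{B^c}|\hat W| .\tag{10}$$

If $W$ is uniformly smooth, $\hat W$ decays faster than every power. Taking $B=\{|\xi|^2\le\min(N,T)\}$ gives
$$|E_PW-E_{P'}W|\le CT^{-1/2}.\tag{11}$$

We also need a bound for indicators. Let
$$K=\min\Big\{\frac{\sqrt{N\log T}}{3(3+|\beta|)},\ T^{1/4}\Big\}.$$
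Let $\mathcal K$ be a real Schwartz function whose Fourier transform equals one near zero and vanishes outside $[-1,1]$. For $|a|\le1$, let $\psi_a$ be the convolution of $1_{[-L_1-1,a]}$ with $K\mathcal K(K\cdot)$. Then
$$|\hat\psi_a(t)|\le C(1+|t|)^{-1}1\{|t|\le K\}.$$
All moments of $\mathcal K$ of positive order vanish. Under either law the conditional distribution function has bounded $C^r$ norm, so
$$E[\psi_a(\varepsilon)\mid x]=\Pr(\varepsilon\le a\mid x)+O(K^{-r}).$$

Take $W=\psi_a(\varepsilon)w(x)$ with $w$ uniformly smooth. In the coordinates $\xi=(t,\omega_1-\rho t,\omega_2-\beta t)$ we have $\hat W(\xi)=\hat\psi_a(t)\hat w(\omega)$. Let $B=\{|t|\le K,|\omega|\le K\}$. On $B$, $|\xi|\le(3+|\beta|)K$, and so $e^{\xi_3^2/(2N)}\le T^{1/16}$.

Since $1+|\xi|\le C(1+|t|)(1+|\omega|)$, the first integral in (10) is $O(K)$. The second is $O(1/T)$, by the rapid decay of $\hat w$. The right side of (10) is thus $O(T^{-1/2+1/16+3/16})=O(T^{-1/4})$.

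Let $H$ be the conditional distribution function of $\varepsilon$ under $P$. Under $P'$ that function is $G+O(\delta)$. Combining the last bounds with (11) applied to $w$, we obtain, uniformly in $|a|\le1$,
$$\big|E_P[\{H(a|x)-G(a)\}w(x)]\big|\le C\eta,\qquad\eta:=(N\log T)^{-r/2}+T^{-1/4}+\delta .\tag{12}$$

*Step 3: locating the coefficients.* Fix $\tau_-<\tau_1<\tau_2<\tau_+$. Write $I=(1,x')'$ and $d=d(\tau)=\theta(\tau)-(u_\tau,\rho,\beta)'$, so that $H(u_\tau+d'I\mid x)=\tau$. By Assumption B3, the density of $H$ is at least $1/L$ between its $\tau_-$- and $\tau_+$-quantiles. For $\tau\in[\tau_1,\tau_2]$, the difference $\tau-H(u_\tau|x)$ therefore has the sign of $d'I$ and modulus at least $c\min(|d'I|,1)$.

If $d\ne0$, take $w=d'I/|d|$. This function is bounded, so
$$\{\tau-H(u_\tau|x)\}\,w\ge c\min(|d|,1)\,w^2 .$$
Lemma A.1(a) and (11) give $E_Pw^2\ge c$. Applying (12) at $a=u_\tau$ and using $\eta\to0$,
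$$\sup_{\tau_1\le\tau\le\tau_2}|d(\tau)|\le C\eta .\tag{13}$$

*Step 4: a moment orthogonal to order $k$.* If $p$ is a polynomial, let $k$ be its degree. Otherwise fix an integer $k\ge\max(2,1/\kappa)$, so that $(N\log T)^{-kr/2}\le T^{-1/2}$.

Let $\psi$ increase smoothly from zero to one, with $\psi'$ compactly supported in $(u_{\tau_1},u_{\tau_2})$. The quantile representation of $\varepsilon$, (13) and Taylor's formula give
$$E_P[\psi(\varepsilon)\mid x]=1-\tau_2+\int_{\tau_1}^{\tau_2}\psi\big(u_\tau+d(\tau)'I\big)\,d\tau=\Pi(x)+O(\eta^k).$$
Here $\Pi$ is a polynomial of degree at most $k-1$ with bounded coefficients.

Now let $w$ be the residual of $p$ after projection in $L^2(P')$ on the polynomials of degree at most $k-1$. Since $p$ is analytic, it does not coincide with such a polynomial on $[-\frac18,\frac18]^2$. By Lemma A.1(a), the projection has bounded coefficients and $E_{P'}w^2\ge c$. As $E_{P'}[\Pi w]=0$, two applications of (11) yield
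$$|E_{P'}[\psi(\varepsilon)w]|\le|E_P[\Pi w]|+C\eta^k+CT^{-1/2}\le C(\eta^k+T^{-1/2}).\tag{14}$$
On the other hand, since $E_{P'}w=0$,
$$E_{P'}[\psi(\varepsilon)w]=\delta\,E\psi'(u)\,E_{P'}w^2+O(\delta^2),\qquad E\psi'(u)>0 .$$
As $k\ge2$, we conclude that
$$c\delta\le C\{T^{-1/2}+(N\log T)^{-kr/2}+\delta^2\}.$$
Since $\delta\to0$, this gives $\delta\le C\Delta_T(p)$. ∎

**Proof of Corollary 1.** The stated condition is equivalent to $\Delta_T(p)=O(T^{-1/2})$, so Theorem 2 gives sufficiency. If it fails, then $\sqrt T\Delta_T(p)\to\infty$ along a subsequence. Apply Theorem 1 along that subsequence with $\delta_T=T^{-1/4}\Delta_T(p)^{1/2}$. ∎

**Proof of Theorem 3.** (i) Put $b=\sqrt{\delta_T}=o(h^r)$ and $s_T(u)=s(u)+b\cos(u/h)$. Then $\|s_T-s\|_{C^r}\to0$.

Extend $s$ smoothly to $\mathbb R$, with bounded derivatives and $|s|,|s'|\le1/(4R)$. Let $S(\cdot,x_1)$ be the inverse of $u\mapsto u+s(u)x_1$. Then $|S-\varepsilon|\le\frac14$, and $\partial_\varepsilon S\ge\frac45$ is uniformly smooth. The function
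$$\Gamma(u,x,\phi)=x_1\cos\phi\int_0^1\partial_\varepsilon S\big(u+s(u)x_1+tbx_1\cos\phi,\ x_1\big)\,dt$$
is uniformly smooth and satisfies
$$S\big(u+\{s(u)+b\cos\phi\}x_1,\ x_1\big)=u+b\Gamma(u,x,\phi).$$
In the notation of Lemma A.3, the conditional distribution function of $\varepsilon_t$ is therefore $H^\circ(S|x)$ under $Q_{s_T,0}$ and $\bar H(S|x)$ under $Q_{s,\delta_T}$. Their difference is $bA(S,x,S/h)$, and Lemma A.2 applies.

(ii) Under $Q_{s,0}$, the conditional density of $\varepsilon_t$ on its support is $g(S)/\{1+s'(S)x_1\}$. It converges uniformly when $s$ converges in $C^1$. By Lemma A.1(b), the map $s\mapsto\mathrm{rej}_T(Q_{s,0})$ is thus continuous for each $T$. Hence the sets
$$\mathcal U_j=\{s\in\mathcal U:\ \mathrm{rej}_T(Q_{s,0})>\pi_0-1/j\ \text{ for some }T\ge j\}$$
are open. By (i), every smooth $s\in\mathcal U$ is a limit of points of $\mathcal U_j$, so each $\mathcal U_j$ is dense in $\mathcal U$. By Baire's theorem the residual set $\bigcap_j\mathcal U_j$ is dense, and its elements have the stated property.

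(iii) Steps 1–3 in the proof of Theorem 2 use only that $P'$ comes from an admissible, uniformly smooth conditional distribution function equal to $G+O(\delta)$. This holds for $P'=Q_{0,\delta}$, because $E\cos\Phi=0$.

Choose $\tau_1,\tau_2$ so that $g'$ has no zero on $[u_{\tau_1},u_{\tau_2}]$. Carry out Step 4 with $k=2$ and $p(x)=x_1^2$. Then (14) holds, while
$$E_{P'}[\psi(\varepsilon)w]=\tfrac14\delta\,E\psi''(u)\,E_{P'}w^2+O(\delta^2),\qquad E\psi''(u)=-\int\psi'g'\ne0 .$$
So (9) implies $\delta\le C\{T^{-1/2}+(N\log T)^{-r}\}$, as required. ∎

**Proof of Theorem 4.** For $\tau\in\mathcal T$, choose smooth functions $\chi_\tau$ with disjoint compact supports in $(-1,1)$ and $\chi_\tau(u_\tau)=1$. Define
$$H(\varepsilon|x)=G_\delta(\varepsilon|x)+\sum_{\tau\in\mathcal T}\{\tau-G_\delta(u_\tau|x)\}\,\chi_\tau(\varepsilon)\cos\frac{\varepsilon-u_\tau}{h}.$$
The sum has $C^r$ norm at most $C\delta h^{-r}\le C'c$. For small $c$ and large $T$, we thus have $\partial_\varepsilon H\ge g/2$ on the supports of the $\chi_\tau$. Hence $H$ is admissible and satisfies Assumption B2.

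Since $H(u_\tau|x)=\tau$, Assumption B3 holds with $\theta(\tau)=(u_\tau,\rho,\beta)'$. Lemma A.2, with $S=\varepsilon$ and $\mathcal E=0$, gives $\mathrm{TV}_T(P_H,P^p_\delta)\le C/T$. The final claim follows by passing to a subsequence, as in Corollary 1. ∎

## References

Ando, T. and Tsay, R. S. (2011). Quantile regression models with factor-augmented predictors and information criterion. *Econometrics Journal* 14.

Bai, J. and Ng, S. (2006). Confidence intervals for diffusion index forecasts and inference for factor-augmented regressions. *Econometrica* 74.

Bai, J. and Ng, S. (2008). Extremum estimation when the predictors are estimated from large panels. *Annals of Economics and Finance* 9.

Bierens, H. J. (1982). Consistent model specification tests. *Journal of Econometrics* 20.

Carroll, R. J. and Hall, P. (1988). Optimal rates of convergence for deconvolving a density. *Journal of the American Statistical Association* 83.

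Chen, L., Dolado, J. J. and Gonzalo, J. (2021). Quantile factor models. *Econometrica* 89; arXiv:1911.02173.

Chesher, A. (2017). Understanding the effect of measurement error on quantile regressions. *Journal of Econometrics* 200.

Dattner, I., Reiß, M. and Trabs, M. (2016). Adaptive quantile estimation in deconvolution with unknown error distribution. *Bernoulli* 22.

van Es, B. and Gugushvili, S. (2009). Asymptotic normality of the deconvolution kernel density estimator under the vanishing error variance. arXiv:0807.3540.

Escanciano, J. C. and Goh, S. C. (2014). Specification analysis of linear quantile models. *Journal of Econometrics* 178.

Escanciano, J. C. and Velasco, C. (2010). Specification tests of parametric dynamic conditional quantiles. *Journal of Econometrics* 159.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics* 19.

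Gonçalves, S. and Perron, B. (2014). Bootstrapping factor-augmented regression models. *Journal of Econometrics* 182.

Hall, P. and Lahiri, S. N. (2008). Estimation of distributions, moments and quantiles in deconvolution problems. *Annals of Statistics* 36.

Koenker, R. and Xiao, Z. (2006). Quantile autoregression. *Journal of the American Statistical Association* 101.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. *Proceedings of the 35th International Conference on Machine Learning*.

Nash, J. (1954). $C^1$ isometric imbeddings. *Annals of Mathematics* 60.

Phella, A. (2020). Consistent specification test of the quantile autoregression. arXiv:2010.03898.

Song, X. and Yuan, J. (2025). Specification tests for regression models with measurement errors. arXiv:2511.04127.

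Wei, X., Tang, Y., Guo, X., Hao, M. and Shi, Y. (2025). Factor augmented quantile regression model. arXiv:2508.00275.

Yokoyama, R. (1980). Moment bounds for stationary mixing sequences. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 52.

Yu, Y., Wang, T. and Samworth, R. J. (2015). A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika* 102.
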